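\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\sss}{\boldsymbol{s}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\TT}{\boldsymbol{T}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\AAA}{\boldsymbol{A}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\MPE}{\mathrm{MPE}}
\newcommand{\RRE}{\mathrm{RRE}}
\newcommand{\lo}{\underline{g}_p}
\newcommand{\up}{\overline{g}_p}
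\newcommand{\spn}{\operatorname{span}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\vskip0.1in}

\begin{document}
\title{\bf Minimal Polynomial and Reduced Rank Extrapolation\\ Remain Related Without an Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Minimal polynomial extrapolation (MPE) and reduced rank extrapolation (RRE) can be defined with any norm on $\R^N$ or $\C^N$. Apply them to an arbitrary sequence whose first $n+1$ differences are linearly independent, and let $b_k$ and $a_k$, $k\le n$, be the reciprocals of their respective (generalized) residual norms, with $b_k=0$ if MPE fails to exist. For norms induced by inner products, Sidi proved that $a_k^2=a_{k-1}^2+b_k^2$, that the approximations satisfy a matching vector identity, and that RRE stagnates exactly when MPE fails. We remove the assumption on the norm. For every norm we give an identity and a stagnation criterion that contain Sidi's, and we show that $\max\{a_{k-1},b_k\}\le a_k\le 2a_{k-1}+b_k$. For the $\ell_p$ norms, $1\le p\le\infty$, we determine all possible pairs of convergence curves when $N\ge(n+1)(n+2)$. They are the solutions of
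$$\lo(a_{k-1},b_k)\le a_k\le\up(a_{k-1},b_k),\qquad a_0=b_0>0,$$
with explicit functions $\lo,\up$ that coincide for $p=2$. Each solution is realized by a linear iteration (with a suitable choice of minimizers if $p=1,\infty$). In these dimensions, the worst ratio of the best MPE residual to the last RRE residual, which is $\sqrt{n+1}$ for $p=2$, is of exact order $C_p^n$ for $p\ne2$, where $C_p>1$ is Franchetti's constant. Finally, for $N\ge3$, each of Sidi's conclusions in its original form holds for all sequences and all choices of minimizers only if the norm comes from an inner product.
\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 65B05, 65F10, 41A65, 46B20.

\medskip
\noindent{\bf Keywords and expressions:} Vector extrapolation, MPE, RRE, $\ell_p$ norms, Birkhoff--James orthogonality, peak-plateau phenomenon, Krylov subspace methods.

\section{Introduction}\label{se1}

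{\em Minimal polynomial extrapolation} (MPE), due to Cabay and Jackson \cite{CJ}, and {\em reduced rank extrapolation} (RRE), due to Kaniel and Stein \cite{KS}, Eddy \cite{Eddy}, and Me\v{s}ina \cite{Mesina}, turn the terms $\xx_0,\ldots,\xx_{k+1}$ of a vector sequence into an estimate $\sss_k=\sum_{i=0}^k\gamma_i\xx_i$ of its limit, where $\sum_{i=0}^k\gamma_i=1$. Their main use is to speed up fixed-point iterations; see \cite{SFS86,SFS87,Jbilou}. In both methods the $\gamma_i$ come from a best approximation problem for the differences $\uu_i=\xx_{i+1}-\xx_i$, so both make sense as soon as a norm has been chosen. Progress is measured by $\phi_k=\|\sum_i\gamma_i\uu_i\|$, which is the norm of the residual of $\sss_k$ when the iteration is linear. We put
\begin{equation}\label{ab}
a_k=1/\phi_k^\RRE,\qquad b_k=1/\phi_k^\MPE,
\end{equation}
with $\phi_k^\MPE=\infty$ and $b_k=0$ when $\sss_k^\MPE$ does not exist.

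Suppose that $\uu_0,\ldots,\uu_k$ are linearly independent and that the norm is induced by an inner product. Sidi \cite[Section 3]{Sidi17} proved that, whatever the origin of the sequence,
\begin{equation}\label{S1}
\sss_k^\RRE=\sss_{k-1}^\RRE\quad\Longleftrightarrow\quad b_k=0,
\end{equation}
and that, if $b_k>0$,
\begin{equation}\label{S2}
a_k^2=a_{k-1}^2+b_k^2,\qquad a_k^2\,\sss_k^\RRE=a_{k-1}^2\,\sss_{k-1}^\RRE+b_k^2\,\sss_k^\MPE .
\end{equation}
For linear iterations these are the relations between the full orthogonalization method (FOM) and GMRES found by Brown \cite{Brown} and Weiss \cite{Weiss}. See also Cullum and Greenbaum \cite{CG}, and Eiermann and Ernst \cite{EE} for an abstract Hilbert space treatment. More recently, Chen and Meurant \cite{CM} drew from the scalar relation the sharp bound
\begin{equation}\label{CMb}
\min_{0\le j\le n}\phi_j^\MPE\le\sqrt{n+1}\;\phi_n^\RRE ,
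\end{equation}
stated for FOM and GMRES. Higgins, Reed, and Szyld \cite{HRS} note that it holds for any pair of orthogonal and minimal residual methods.

All of this rests on an inner product. Other norms are in use, however. Vanroose and Cornelis \cite{VC} minimize $\ell_1$ and $\ell_\infty$ residuals over Krylov subspaces, and Muga and van der Zee \cite{MZ} study residual minimization in Banach spaces. We know of no result relating the two methods in such norms, and \eqref{S1} can fail in them. For example, take the $\ell_4$ norm on $\R^2$, $\uu_0=(8,-1)$, and $\uu_1=(9,1)$. The vector of least norm on the line $\uu_1+c\uu_0$ is $\uu_1-\uu_0=(1,2)$. Its coefficients sum to zero, so $\sss_1^\MPE$ does not exist. Yet RRE does not stagnate, because $3\uu_0-2\uu_1=(6,-5)$ is shorter than $\uu_0$.

In this work we find what takes the place of \eqref{S1}--\eqref{CMb}. Throughout, $\uu_0,\ldots,\uu_n$ are assumed to be linearly independent, as in \cite{Sidi17}, and nothing else is assumed about the sequence. Our results are as follows.
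\begin{enumerate}
\item In every norm there are an identity and a stagnation criterion of which \eqref{S2} and \eqref{S1} are special cases (Theorem \ref{thid}). Moreover, $a_k$ lies between two functions of $a_{k-1}$ and $b_k$ that are determined by the two-dimensional sections of the norm (Theorem \ref{thany}).
\item For the $\ell_p$ norms, $1\le p\le\infty$, we compute these bounds and prove that they are the only restrictions. If $N\ge(n+1)(n+2)$, every pair of curves that obeys them occurs, with a suitable choice of minimizers if $p=1,\infty$. This is our principal result (Theorem \ref{thmain}). It yields the sharp $\ell_p$ forms of \eqref{S1} and \eqref{CMb} (Corollary \ref{cor}).
\item In dimension $N\ge3$, either implication in \eqref{S1}, and even a weak form of either identity in \eqref{S2}, characterizes inner product norms (Theorem \ref{thchar}).
\end{enumerate}
Section \ref{se2} sets up the methods and proves the geometric facts we need. Section \ref{se3} contains the results just listed. Section \ref{se4} interprets them for linear systems.

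Two constants that emerge from our bounds are already known in Banach space geometry. One is the constant $C_p$ of Franchetti \cite{Fr}, the norm of $f\mapsto f-\int_0^1f$ on $L_p(0,1)$. The other is the asymmetric-orthogonality constant of \cite{MZ}. M\'ori \cite{Mori} computed $C_p$ by a reduction to two-point distributions; see also Shargorodsky and Sharia \cite{SS}. Lemma \ref{letwo} below is in the same spirit, but it has to control one more moment, and in both directions. Prescribing convergence curves goes back, in the Euclidean case, to Greenbaum, Pt\'ak, and Strako\v{s} \cite{GPS}.

We work in $\K^N$, where $\K=\R$ or $\C$, with a fixed norm $\|\cdot\|$. Linear functionals carry the dual norm. We write $\ff\cdot\vv=\sum_mf_mv_m$ and $1/p+1/p'=1$. A vector $\qq$ is {\em orthogonal} to $\yy$ in the sense of Birkhoff and James, written $\qq\perp\yy$, if
$$\|\qq+\lambda\yy\|\ge\|\qq\|\quad\text{for all }\lambda\in\K .$$
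This relation need not be symmetric. By the Hahn--Banach theorem, a unit vector $\qq$ is orthogonal to every vector of a subspace $V$ if and only if some functional $f$ of norm one has $f(\qq)=1$ and $f|_V=0$. We shall also use the following theorem of Kakutani \cite{Kak} (real case) and Bohnenblust \cite{Boh} (complex case).

\begin{theorem}\label{thKB}
If every two-dimensional subspace of a three-dimensional real or complex normed space is the range of a linear projection of norm one, then the norm is induced by an inner product.
\end{theorem}

\section{MPE and RRE in a general norm}\label{se2}

\subsection{Definition of the methods}

Let $n\ge1$, let $\uu_0,\ldots,\uu_n$ be linearly independent, and put $V_k=\spn\{\uu_0,\ldots,\uu_k\}$ and $V_{-1}=\{\zero\}$. Define linear maps on $V_n$ by
$$\Lambda\Big(\sum_ic_i\uu_i\Big)=\sum_ic_i,\qquad S\Big(\sum_ic_i\uu_i\Big)=\sum_ic_i\xx_i .$$
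For $0\le k\le n$, each method selects a vector $\rr_k\in V_k$ with $\Lambda(\rr_k)=1$ and returns $\sss_k=S\rr_k$. Thus $\phi_k=\|\rr_k\|$.

\begin{itemize}
\item For MPE, let $\ww_k$ be a vector of least norm in $\uu_k+V_{k-1}$, and put $\qq_k=\ww_k/\|\ww_k\|$. If $\Lambda(\qq_k)\ne0$, then $\rr_k^\MPE=\qq_k/\Lambda(\qq_k)$. Otherwise $\sss_k^\MPE$ does not exist.
\item For RRE, $\rr_k^\RRE$ is a vector of least norm in $\{\rr\in V_k:\Lambda(\rr)=1\}$.
\end{itemize}
For an inner product norm these are the definitions of \cite{Sidi17}. The minimizers are unique if the norm is strictly convex, in particular for the $\ell_p$ norms with $1<p<\infty$. Otherwise our statements hold for every choice of minimizers, unless we say that a choice is being made.

Up to a factor of modulus one, the possible $\qq_k$ are exactly the unit vectors of $V_k$ that are orthogonal to $V_{k-1}$. The numbers in \eqref{ab} are
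\begin{equation}\label{abdual}
a_k=\big\|\Lambda|_{V_k}\big\|,\qquad b_k=|\Lambda(\qq_k)|,
\end{equation}
and $a_0=b_0=1/\|\uu_0\|$. We say that RRE {\em stagnates} at step $k$ if $a_k=a_{k-1}$. For a strictly convex norm this is the same as $\sss_k^\RRE=\sss_{k-1}^\RRE$.

The next lemma lets us prescribe the $\qq_k$ and $\Lambda$ instead of the sequence.

\begin{lemma}\label{lereal}
Let $\qq_0,\ldots,\qq_n$ be unit vectors, each orthogonal to the span of its predecessors. Let $\Lambda$ be a linear functional on their span with $\Lambda(\qq_0)>0$. Then there are a nilpotent matrix $\TT$ and a vector $\dd$ such that the sequence $\xx_0=\zero$, $\xx_{m+1}=\TT\xx_m+\dd$ has $V_k=\spn\{\qq_0,\ldots,\qq_k\}$, has the given $\Lambda$, and admits the given $\qq_k$ in the definition of MPE.
\end{lemma}

\begin{proof}
The $\qq_k$ are linearly independent. Put $\uu_0=\qq_0/\Lambda(\qq_0)$ and $\uu_k=\qq_k+(1-\Lambda(\qq_k))\uu_0$ for $1\le k\le n$. These vectors have the required spans, and $\Lambda(\uu_k)=1$. For $k\ge1$, the vector $\qq_k$ has least norm in $\qq_k+V_{k-1}=\uu_k+V_{k-1}$. Define $\TT\uu_k=\uu_{k+1}$ for $k<n$, and let $\TT$ vanish on $\uu_n$ and on a complement of $V_n$. With $\dd=\uu_0$ we get $\xx_{m+1}-\xx_m=\TT^m\uu_0=\uu_m$ for $m\le n$.
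\end{proof}

\subsection{Orthogonal pairs}

An {\em orthogonal pair} is an ordered pair $(\qq,\yy)$ of unit vectors with $\qq\perp\yy$. For $a>0$ and $b\ge0$, define
\begin{equation}\label{Gdef}
G_{\qq,\yy}(a,b)=\max\{as+bt:\ s,t\in\R,\ \|s\yy+t\qq\|\le1\}.
\end{equation}
Let $\underline G(a,b)$ and $\overline G(a,b)$ be the infimum and the supremum of \eqref{Gdef} over all orthogonal pairs, and put $\kappa=\overline G(1,0)$. For an inner product norm, $\underline G=\overline G=\sqrt{a^2+b^2}$.

If $\|s\yy+t\qq\|\le1$, then $|t|\le1$ by orthogonality, and so $|s|\le2$. Also $|s|\le\kappa$ by definition, while $(s,t)=(1,0)$ and $(0,1)$ are feasible in \eqref{Gdef}. Hence
\begin{equation}\label{Gcrude}
\max\{a,b\}\le\underline G(a,b)\le\overline G(a,b)\le\kappa a+b,\qquad 1\le\kappa\le2 .
\end{equation}
Since the signs of $\qq$ and $\yy$ may be changed, $\overline G$ is a supremum of expressions $a|s|+b|t|$. It is therefore nondecreasing in both variables.

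\subsection{Orthogonal pairs in the real plane $\ell_p^2$}

Let $1<p<\infty$, and write $\xi^{\langle r\rangle}=|\xi|^r\operatorname{sgn}\xi$. In real $\ell_p^2$, orthogonality means $q_1^{\langle p-1\rangle}y_1+q_2^{\langle p-1\rangle}y_2=0$. After sign changes of the coordinates, and possibly their interchange, every orthogonal pair has the form
\begin{equation}\label{pair}
\qq^{(\alpha)}=(\alpha^{1/p},\beta^{1/p}),\qquad \yy^{(\alpha)}=\frac{1}{d_\alpha}(\beta^{1/p'},-\alpha^{1/p'}),\qquad d_\alpha=(\alpha^{p-1}+\beta^{p-1})^{1/p},
\end{equation}
where $0\le\alpha\le1$ and $\beta=1-\alpha$. The vector
$$\hh=b\,(\alpha^{1/p'},\beta^{1/p'})+a\,d_\alpha(\beta^{1/p},-\alpha^{1/p})$$
satisfies $\hh\cdot\yy^{(\alpha)}=a$ and $\hh\cdot\qq^{(\alpha)}=b$. So \eqref{Gdef} equals $\|\hh\|_{p'}$ for this pair, that is,
\begin{equation}\label{gp}
g_p(a,b;\alpha)=\Big(\big|b\,\alpha^{1/p'}+a\,d_\alpha\beta^{1/p}\big|^{p'}+\big|b\,\beta^{1/p'}-a\,d_\alpha\alpha^{1/p}\big|^{p'}\Big)^{1/p'} .
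\end{equation}
We define
\begin{equation}\label{loup}
\lo(a,b)=\min_{0\le\alpha\le1}g_p(a,b;\alpha),\qquad \up(a,b)=\max_{0\le\alpha\le1}g_p(a,b;\alpha)\qquad(1<p<\infty),
\end{equation}
and
\begin{equation}\label{loupinf}
\lo(a,b)=\max\{a,b\},\qquad \up(a,b)=2a+b\qquad(p=1,\infty).
\end{equation}
For $p=2$, both functions equal $\sqrt{a^2+b^2}$.

\begin{lemma}\label{leplane}
Let $1\le p\le\infty$, $a>0$, and $b\ge0$. As $(\qq,\yy)$ runs over the orthogonal pairs of real $\ell_p^2$, the values $G_{\qq,\yy}(a,b)$ fill exactly the interval $[\lo(a,b),\up(a,b)]$.
\end{lemma}

\begin{proof}
For $1<p<\infty$ this is the continuity of \eqref{gp} in $\alpha$. For $p=\infty$, take $\yy=(1,0)$ and $\qq=(\tau,1)$ with $-1\le\tau\le1$. Then $G_{\qq,\yy}(a,b)=a+|b-\tau a|$, which takes all values from $\max\{a,b\}$ to $2a+b$. No other values are possible, by \eqref{Gcrude}. The real planes $\ell_1^2$ and $\ell_\infty^2$ are isometric, which settles $p=1$.
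\end{proof}

\subsection{Reduction of $\ell_p^N$ to the plane}

We now show that higher dimensions and complex scalars produce no further values of $G_{\qq,\yy}$. Let $1<p<\infty$, and let $\Sigma$ be the curve $|\xi|^p+|\eta|^p=1$ in $\R^2$ with antipodal points identified. For a finite positive Borel measure $\sigma$ on $\Sigma$, put
$$m(\sigma)=\Big(\int|\xi|^p\,d\sigma,\ \int\xi^{\langle p-1\rangle}\eta\,d\sigma,\ \int|\eta|^p\,d\sigma\Big),\qquad P_\sigma(s,t)=\int|t\xi+s\eta|^p\,d\sigma .$$
The set $\mathcal M=\{\sigma:m(\sigma)=(1,0,1)\}$ consists of measures of mass $2$, and it is convex and weak* compact. For $\sigma\in\mathcal M$, H\"older's inequality gives $P_\sigma(s,t)\ge|t|^p$, and $P_\sigma(s,0)=|s|^p$. Thus $P_\sigma^{1/p}$ is a norm on $\R^2$, and we set
$$G_\sigma(a,b)=\max\{as+bt:\ P_\sigma(s,t)\le1\}\ \ge\ \max\{a,b\}.$$

Every orthogonal pair of $\ell_p^N$ yields a $\sigma\in\mathcal M$ with $P_\sigma(s,t)=\|s\yy+t\qq\|_p^p$ for real $s,t$. Indeed, we may regard $\qq,\yy$ as real functions $q,y$ in a space $L_p(\mu)$. In the complex case this follows from the formula $|z|^p=c_p\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}z)|^p\,d\theta$, with $c_p$ a constant. Let $\sigma$ be the image of the measure $(|q|^p+|y|^p)\,d\mu$ under the map $(q,y)/(|q|^p+|y|^p)^{1/p}$. The middle entry of $m(\sigma)$ vanishes because $P_\sigma(s,1)$ is least at $s=0$.

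Call $\sigma\in\mathcal M$ {\em planar} if it is carried by at most two points. The planar measures are exactly those that come from orthogonal pairs of real $\ell_p^2$.

\begin{lemma}\label{letwo}
Let $1<p<\infty$, $p\ne2$, and $st\ne0$. Every $\sigma\in\mathcal M$ that minimizes or maximizes $P_\sigma(s,t)$ over $\mathcal M$ is planar.
\end{lemma}

\begin{proof}
By homogeneity we may take $s=1$. Let $\epsilon=1$ for a minimum and $\epsilon=-1$ for a maximum. The convex cone of all vectors $m(\sigma)$ contains $(1,0,0)$, $(0,0,1)$, and $(1,\pm1,1)$. These span $\R^3$, and $(1,0,1)$ is a combination of all four with positive coefficients, so it is an interior point. On this cone the function
$$m\mapsto\inf\{\epsilon P_\sigma(1,t):\ m(\sigma)=m\}$$
is finite, convex, and positively homogeneous. It therefore has a linear minorant that is exact at $(1,0,1)$. Applying this to point masses, we obtain real numbers $\lambda_1,\lambda_2,\lambda$ such that
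$$\Psi(\xi,\eta)=\epsilon\big(|t\xi+\eta|^p-\lambda_1|\xi|^p-\lambda_2\xi^{\langle p-1\rangle}\eta-\lambda|\eta|^p\big)\ge0\quad\text{on }\R^2,$$
and $\int\Psi\,d\sigma=0$ for every extremal $\sigma$. It suffices to show that $\Psi$ has at most two zeros on $\Sigma$. Put $\psi(\eta)=\Psi(1,\eta)$.

First, $\lambda\ne1$. For $|\eta+t|^p-|\eta|^p\sim pt\,\eta^{\langle p-1\rangle}$ as $|\eta|\to\infty$. If $\lambda=1$, then, since $p\ne2$, the function $\psi$ would be asymptotic to a nonzero multiple of $\eta$ or of $\eta^{\langle p-1\rangle}$, and would take negative values. Hence $\Psi(0,1)\ne0$, and it remains to count the real zeros of $\psi$.

The derivative $\psi'$ is locally absolutely continuous, and for $\eta\ne0,-t$,
$$\psi''(\eta)=\epsilon p(p-1)\big(|\eta+t|^{p-2}-\lambda|\eta|^{p-2}\big).$$
If $\lambda\le0$, this has constant sign. If $\lambda>0$, it has the sign of the nonzero polynomial $\epsilon(p-2)\big((\eta+t)^2-\lambda^{2/(p-2)}\eta^2\big)$. In both cases $\psi''$ has finitely many zeros and at most two sign changes.

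Let $\eta_1<\eta_2$ be zeros of $\psi$. Since $\psi\ge0$, the derivative $\psi'$ vanishes at both. Between them $\psi$ is not identically zero, so $\psi'$ takes a positive value and later a negative one. Thus $\psi''$ takes the signs $+,-,+$, in this order, on $(\eta_1,\eta_2)$. Three zeros of $\psi$ would force at least four sign changes of $\psi''$, which is impossible.
\end{proof}

\begin{lemma}\label{lered}
Let $1\le p\le\infty$, $a>0$, and $b\ge0$. Every orthogonal pair of real or complex $\ell_p^N$ satisfies
$$\lo(a,b)\le G_{\qq,\yy}(a,b)\le\up(a,b).$$
\end{lemma}

\begin{proof}
The case $p=2$ is clear, and the cases $p=1,\infty$ follow from \eqref{Gcrude}. For the other $p$, we prove the bounds for $G_\sigma$, $\sigma\in\mathcal M$. By Lemma \ref{leplane} they hold for planar $\sigma$.

\smallskip\noindent{\em The upper bound.} Let $P_\sigma(s,t)\le1$. There is a planar $\sigma'$ with $P_{\sigma'}(s,t)\le1$. If $st\ne0$, this follows from compactness and Lemma \ref{letwo}. If $st=0$, then $P_\sigma(s,t)$ is the same for all $\sigma\in\mathcal M$. Hence $as+bt\le G_{\sigma'}(a,b)\le\up(a,b)$.

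\smallskip\noindent{\em The lower bound.} We have
\begin{equation}\label{line}
G_\sigma(a,b)^{-p}=\min\{P_\sigma(s,t):\ as+bt=1\}.
\end{equation}
The function $P_\sigma$ is convex and differentiable. So a point of the line $as+bt=1$ is a minimizer if and only if the gradient there is a multiple of $(a,b)$. For $t>0$, the gradient at $(0,t)$ is $(0,pt^{p-1})$. Since $a>0$, no minimizer has $s=0$. The gradient at $(1/a,0)$ is a positive multiple of $(1,\delta(\sigma))$, where $\delta(\sigma)=\int\eta^{\langle p-1\rangle}\xi\,d\sigma$. Therefore
\begin{equation}\label{flat}
G_\sigma(a,b)=a\quad\Longleftrightarrow\quad b=a\,\delta(\sigma).
\end{equation}

The minimum in \eqref{line} is at most $a^{-p}$, so it is attained on the compact segment where $|t|\le1/a$. Now $P_\sigma(s,t)$ is continuous, affine in $\sigma$, and convex in $(s,t)$. By the minimax theorem \cite{Sion} there is a saddle point, that is, a measure $\sigma^*\in\mathcal M$ and a point $(s^*,t^*)$ of the segment with
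$$P_\sigma(s^*,t^*)\le P_{\sigma^*}(s^*,t^*)=G_{\sigma^*}(a,b)^{-p}\quad\text{for all }\sigma\in\mathcal M .$$
By \eqref{line}, $\sigma^*$ attains $H(b):=\min_{\sigma\in\mathcal M}G_\sigma(a,b)$. We know that $s^*\ne0$. If $H(b)>a$, then also $t^*\ne0$, so $\sigma^*$ is planar by Lemma \ref{letwo}. Thus
\begin{equation}\label{nondeg}
H(b)>a\quad\Longrightarrow\quad H(b)=\lo(a,b).
\end{equation}

Suppose, finally, that $H(b)=a$. Both $H$ and $\lo(a,\cdot)$ are Lipschitz continuous, because $|t|\le1$ in \eqref{Gdef}, and $H(b')\ge b'$ for all $b'$. Let $b^*\ge b$ be the largest number with $H(b^*)=a$. Applying \eqref{nondeg} to $b'>b^*$ and letting $b'\to b^*$ gives $\lo(a,b^*)=a$. Write $\delta_\alpha$ for the value of $\delta$ at the pair \eqref{pair}. By \eqref{flat}, $b^*=a\delta_\alpha$ for some $\alpha$. Since $\delta_\alpha$ is continuous in $\alpha$ and $\delta_0=0$, we also have $b=a\delta_{\alpha'}$ for some $\alpha'$. By \eqref{flat} again, $\lo(a,b)=a=H(b)$.
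\end{proof}

\section{The relation between MPE and RRE}\label{se3}

\subsection{An identity valid in every norm}

Call a functional $F$ a {\em dual} of $\vv\ne\zero$ if $F(\vv)=1$ and $\|F\|=1/\|\vv\|$. If the norm is smooth, the dual is unique. For an inner product norm (linear in the second argument) it is $\langle\vv,\cdot\rangle/\|\vv\|^2$.

Let $F_k^\RRE$ be a norm-preserving extension of $\Lambda|_{V_k}$ to $\K^N$. By \eqref{abdual}, it is a dual of $\rr_k^\RRE$. Let $f_k$ be a functional of norm one with $f_k(\qq_k)=1$ and $f_k|_{V_{k-1}}=0$. If $\sss_k^\MPE$ exists, then $F_k^\MPE=\Lambda(\qq_k)f_k$ is a dual of $\rr_k^\MPE$.

\begin{theorem}\label{thid}
Let the norm be arbitrary, and let $1\le k\le n$.
\begin{enumerate}
\item If $\sss_k^\MPE$ exists, then
\begin{equation}\label{id}
F_k^\RRE=F_{k-1}^\RRE+\big(1-F_{k-1}^\RRE(\rr_k^\MPE)\big)F_k^\MPE\quad\text{on }V_k .
\end{equation}
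\item RRE stagnates at step $k$ if and only if $F_{k-1}^\RRE$ can be chosen so that $F_{k-1}^\RRE(\qq_k)=\Lambda(\qq_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sides of \eqref{id} equal $\Lambda$ on $V_{k-1}$, and both equal $1$ at $\rr_k^\MPE\notin V_{k-1}$. This proves part 1. If $F_{k-1}^\RRE(\qq_k)=\Lambda(\qq_k)$, then $F_{k-1}^\RRE$ extends $\Lambda|_{V_k}$, so $a_k\le a_{k-1}$, and equality follows. Conversely, if $a_k=a_{k-1}$, then $F_k^\RRE$ is an admissible choice of $F_{k-1}^\RRE$.
\end{proof}

\noindent{\bf Remark.} For an inner product norm, $F_{k-1}^\RRE(\qq_k)=a_{k-1}^2\langle\rr_{k-1}^\RRE,\qq_k\rangle=0$. Part 2 is then \eqref{S1}, and \eqref{id} becomes
$$a_k^2\rr_k^\RRE=a_{k-1}^2\rr_{k-1}^\RRE+b_k^2\rr_k^\MPE .$$
Applying $\Lambda$ and $S$ gives the two identities in \eqref{S2}. In general we have $\qq_k\perp\rr_{k-1}^\RRE$, but not the reverse relation, and $F_{k-1}^\RRE(\qq_k)$ measures this asymmetry. The next theorems determine how much it can affect the convergence curves.

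\subsection{Main results}

\begin{theorem}\label{thany}
For every norm and $1\le k\le n$,
\begin{equation}\label{sand}
\underline G(a_{k-1},b_k)\le a_k\le\overline G(a_{k-1},b_k).
\end{equation}
In particular,
\begin{equation}\label{univ}
\max\{a_{k-1},b_k\}\le a_k\le\kappa a_{k-1}+b_k\le2a_{k-1}+b_k .
\end{equation}
\end{theorem}

\begin{proof}
Let $\yy=a_{k-1}\rr_{k-1}^\RRE$, and let $\qq$ be a unimodular multiple of $\qq_k$ with $\Lambda(\qq)=b_k$. Then $(\qq,\yy)$ is an orthogonal pair in $V_k$, and $\Lambda(s\yy+t\qq)=a_{k-1}s+b_kt$. By \eqref{abdual}, $a_k\ge G_{\qq,\yy}(a_{k-1},b_k)$.

For the other inequality, write the unit vector $a_k\rr_k^\RRE$ as $s\yy+t\qq$. Here $s,t\ge0$, the vector $\yy$ is now some unit vector of $V_{k-1}$, and $\qq$ is some unimodular multiple of $\qq_k$. This is again an orthogonal pair, and
$$a_k=\Lambda(s\yy+t\qq)\le a_{k-1}s+b_kt\le G_{\qq,\yy}(a_{k-1},b_k).$$
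Finally, \eqref{univ} follows from \eqref{Gcrude}.
\end{proof}

We come to the principal result. By a {\em weighted $\ell_p$ norm} we mean a norm $\|\vv\|=\|\WW\vv\|_p$, where $\WW$ has full column rank. The weighted $\ell_2$ norms are precisely the inner product norms.

\begin{theorem}\label{thmain}
Let $1\le p\le\infty$, let $\K=\R$ or $\C$, and let $\lo,\up$ be given by \eqref{gp}--\eqref{loupinf}.
\begin{enumerate}
\item In every weighted $\ell_p$ norm, every sequence with $\uu_0,\ldots,\uu_n$ linearly independent satisfies $a_0=b_0>0$ and
\begin{equation}\label{main}
\lo(a_{k-1},b_k)\le a_k\le\up(a_{k-1},b_k),\qquad k=1,\ldots,n .
\end{equation}
\item Conversely, let $a_k>0$ and $b_k\ge0$, $0\le k\le n$, be any numbers that satisfy $a_0=b_0$ and \eqref{main}, and let $N\ge(n+1)(n+2)$. Then there is a sequence $\xx_{m+1}=\TT\xx_m+\dd$ in $\ell_p^N$, with $\TT$ nilpotent and $\uu_0,\ldots,\uu_n$ linearly independent, for which
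$$\phi_k^\RRE=1/a_k,\qquad\phi_k^\MPE=1/b_k,\qquad k=0,\ldots,n .$$
For $p=1,\infty$, the statement about MPE refers to a suitable choice of the minimizers $\ww_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:} The matrix $\WW$ embeds the space isometrically in an unweighted $\ell_p$ space, and so preserves orthogonal pairs and the numbers \eqref{Gdef}. Now combine Theorem \ref{thany} with Lemma \ref{lered}.

\medskip\noindent{\em Proof of part 2:} We construct real vectors $\qq_j,\zz_j,\ff_j,\hh_j$, $0\le j\le n$, such that
\begin{gather}
\|\qq_j\|_p=\|\zz_j\|_p=\|\ff_j\|_{p'}=1,\qquad\|\hh_j\|_{p'}=a_j,\label{c1}\\
\ff_j\cdot\qq_j=1,\qquad\ff_j\cdot\qq_i=0\ \ (i<j),\qquad\hh_j\cdot\qq_i=b_i\ \ (i\le j),\label{c2}\\
\zz_j\in\spn\{\qq_0,\ldots,\qq_j\},\qquad\hh_j\cdot\zz_j=a_j .\label{c3}
\end{gather}
We first do this in dimension $2^n$ and then lower the dimension.

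\smallskip\noindent{\em Step 1: tensor products.} In $\R^1$, take $\qq_0=\zz_0=\ff_0=1$ and $\hh_0=a_0$. Suppose that the vectors with $j<k$ have been constructed in $\R^{2^{k-1}}$. By \eqref{main} and Lemma \ref{leplane}, real $\ell_p^2$ contains an orthogonal pair with $G_{\qq,\yy}(a_{k-1},b_k)=a_k$. Let $\hh\in\R^2$ be defined by
$$\hh\cdot\yy=a_{k-1},\qquad\hh\cdot\qq=b_k,$$
so that $\|\hh\|_{p'}=a_k$. Choose $\zz,\ff,\ee\in\R^2$ with $\|\zz\|_p=\|\ff\|_{p'}=\|\ee\|_{p'}=1$ and
$$\hh\cdot\zz=a_k,\qquad\ff\cdot\qq=1,\qquad\ff\cdot\yy=0,\qquad\ee\cdot\yy=1 .$$
Put $\hat\zz=\zz_{k-1}$ and $\hat\hh=\hh_{k-1}/a_{k-1}$. These have norm one in $\ell_p$ and $\ell_{p'}$, respectively, and $\hat\hh\cdot\hat\zz=1$. Define
$$\qq_k=\hat\zz\otimes\qq,\qquad\zz_k=\hat\zz\otimes\zz,\qquad\ff_k=\hat\hh\otimes\ff,\qquad\hh_k=\hat\hh\otimes\hh,$$
and, for $j<k$, replace $\qq_j,\zz_j,\ff_j,\hh_j$ by
$$\qq_j\otimes\yy,\qquad\zz_j\otimes\yy,\qquad\ff_j\otimes\ee,\qquad\hh_j\otimes\ee .$$

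The $\ell_p$ norms, the $\ell_{p'}$ norms, and the dot product are all multiplicative under the Kronecker product $\otimes$. So \eqref{c1}--\eqref{c3} persist for $j<k$, and \eqref{c1} holds for $j=k$. For $i<k$,
$$\ff_k\cdot(\qq_i\otimes\yy)=0,\qquad\hh_k\cdot(\qq_i\otimes\yy)=\frac{b_i}{a_{k-1}}\,a_{k-1}=b_i .$$
Also $\ff_k\cdot\qq_k=1$, $\hh_k\cdot\qq_k=b_k$, and $\hh_k\cdot\zz_k=a_k$. Since $\yy$ and $\qq$ span $\R^2$, the vector $\zz_k$ is a combination of $\hat\zz\otimes\yy$ and $\qq_k$. This completes the induction.

\smallskip\noindent{\em Step 2: lowering the dimension.} There are $(n+1)(n+2)$ dot products in \eqref{c2}, and each is a sum over the $2^n$ coordinates. By Carath\'eodory's theorem for cones, there are a set $J$ of at most $(n+1)(n+2)$ coordinates and weights $\omega_m>0$, $m\in J$, such that the weighted sums over $J$ have the same values. Delete the coordinates outside $J$. Multiply the $m$th coordinate of every $\qq_j$ and $\zz_j$ by $\omega_m^{1/p}$, and that of every $\ff_j$ and $\hh_j$ by $\omega_m^{1/p'}$. Then \eqref{c2} is preserved. Linear relations among the $\qq_i$ and $\zz_j$ are preserved too, and so \eqref{c3} still holds.

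To check \eqref{c1}, note that before the change H\"older's inequality was an equality for $\ff_j\cdot\qq_j=1$. Hence the original coordinates satisfy
$$f_{jm}q_{jm}=|q_{jm}|^p\ \ \text{if }p<\infty,\qquad f_{jm}q_{jm}=|f_{jm}|^{p'}\ \ \text{if }p'<\infty .$$
Since $\ff_j\cdot\qq_j$ is preserved, so are those norms of $\qq_j$ and $\ff_j$ that have a finite exponent. A maximum norm cannot increase under the change, and it cannot decrease either, by H\"older's inequality. The same argument applies to $\zz_j$ and $\hh_j/a_j$. We append zeros to reach dimension $N$.

\smallskip\noindent{\em Step 3: the sequence.} Regard the vectors as elements of $\K^N$, which leaves \eqref{c1}--\eqref{c3} valid. The $\ff_j$ show that each $\qq_j$ is orthogonal to the span of its predecessors. Define $\Lambda(\qq_i)=b_i$. On $\spn\{\qq_0,\ldots,\qq_j\}$ we have $\Lambda(\vv)=\hh_j\cdot\vv$. So the norm of $\Lambda$ there is at most $a_j$, and the value $a_j$ is attained at $\zz_j$. Lemma \ref{lereal} and \eqref{abdual} finish the proof.
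\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item By \eqref{univ} and the case $p=\infty$, two curves occur for {\em some} norm and some choice of minimizers if and only if $a_0=b_0>0$ and $\max\{a_{k-1},b_k\}\le a_k\le2a_{k-1}+b_k$.
\item This range does not owe its size to the nonuniqueness of minimizers. For fixed $0<\alpha<1$ and $d=\max\{\alpha,\beta\}$, we have $g_p(a,b;\alpha)\to|b\alpha+ad|+|b\beta-ad|$ as $p\to\infty$. The limit is $\max\{a,b\}$ at $\alpha=1/2$, and it tends to $2a+b$ as $\alpha\to1$. So any finite curves that satisfy the inequalities of the first remark strictly occur for all large finite $p$, where the minimizers are unique.
\end{enumerate}

Our last main result shows that the change of form from \eqref{S1}--\eqref{S2} to Theorems \ref{thid} and \ref{thany} cannot be avoided, even at the first step.

\begin{theorem}\label{thchar}
Let $N\ge3$. The following are equivalent, where each of {\rm(b)--(e)} is asserted for all sequences with $\uu_0,\uu_1$ linearly independent and for all choices of minimizers.
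\begin{enumerate}
\item[\rm(a)] The norm is induced by an inner product.
\item[\rm(b)] If $\sss_1^\MPE$ does not exist, then RRE stagnates at step $1$.
\item[\rm(c)] If RRE stagnates at step $1$, then $\sss_1^\MPE$ does not exist.
\item[\rm(d)] If $\sss_1^\MPE$ exists, then $\sss_1^\RRE$ is a convex combination of $\sss_0^\RRE$ and $\sss_1^\MPE$.
\item[\rm(e)] There is a function $\Phi$ such that $a_1=\Phi(a_0,b_1)$ whenever $\sss_1^\MPE$ exists.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{S1} and \eqref{S2}, (a) implies the others. Suppose that (a) fails. We first recall the classical argument (compare James \cite{James}) that orthogonality is then not symmetric. Assume that it is symmetric. Given a two-dimensional subspace $V$ of a three-dimensional subspace $E$, choose a unit vector $\qq\in E$ orthogonal to $V$. By symmetry, the projection of $E$ onto $V$ along $\qq$ has norm one. By Theorem \ref{thKB}, every such $E$ is an inner product space. So the parallelogram law holds in $\K^N$, and (a) follows, a contradiction.

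Thus there is an orthogonal pair $(\qq,\yy)$ with $\yy\not\perp\qq$. After multiplying $\qq$ by a unimodular scalar, we have $\|\yy-\tau\qq\|<1$ for some $\tau>0$. For any $c\in\K$, Lemma \ref{lereal} gives a sequence with $\qq_0=\yy$, $\qq_1=\qq$, $\Lambda(\yy)=1$, and $\Lambda(\qq)=c$. It has $a_0=1$ and $b_1=|c|$. For all sufficiently small $c\ge0$,
\begin{equation}\label{gain}
a_1\ge\frac{1-\tau c}{\|\yy-\tau\qq\|}>1+c .
\end{equation}
Taking $c=0$ shows that (b) fails.

Let $F$ be a dual of $\yy$. Then $F(\qq)\ne0$, since $\yy\not\perp\qq$. For $c=F(\qq)$, we have $\Lambda=F$ on $V_1$, so $a_1=1$ while $\sss_1^\MPE$ exists. Hence (c) fails.

Now fix $c>0$ for which \eqref{gain} holds, and suppose that (d) holds. On $\{\rr\in V_1:\Lambda(\rr)=1\}$, the map $S$ is affine and injective, since it sends $\uu_0+\gamma(\uu_1-\uu_0)$ to $\xx_0+\gamma\uu_0$. So $\rr_1^\RRE=s\yy+t\qq$ with $s,t\ge0$. The convex function $\lambda\mapsto\|\yy+\lambda\qq\|$ is less than $1$ at $-\tau$ and equals $1$ at $0$, so it is at least $1$ for $\lambda\ge0$. Together with $\qq\perp\yy$, this gives $\|\rr_1^\RRE\|\ge\max\{s,t\}$. Then $1=s+ct\le(1+c)\|\rr_1^\RRE\|$, contrary to \eqref{gain}. Hence (d) fails.

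Finally, in any two-dimensional subspace choose unit vectors $\yy',\qq'$ that maximize $|\det(\yy',\qq')|$. They are orthogonal to each other in both orders, so $\|s\yy'+t\qq'\|\ge\max\{|s|,|t|\}$ for all $s,t\in\K$. The sequence built from this pair with the same $c$ has $a_0=1$, $b_1=c$, and $a_1\le1+c$. Comparison with \eqref{gain} shows that (e) fails.
\end{proof}

\subsection{Implications of Theorem \ref{thmain}}

For $1<p<\infty$, with $\beta=1-\alpha$, put
\begin{align*}
C_p&=\up(1,0)=\max_{0\le\alpha\le1}\,(\alpha^{p-1}+\beta^{p-1})^{1/p}(\alpha^{p'-1}+\beta^{p'-1})^{1/p'},\\
D_p&=\max_{0\le\alpha\le1}\delta_\alpha=\sup_{0<\alpha<1}\frac{(\alpha\beta)^{1/p}\,(\beta^{p-2}-\alpha^{p-2})}{(\alpha^{p-1}+\beta^{p-1})^{1/p'}} .
\end{align*}
For $p=1,\infty$, put $C_p=2$ and $D_p=1$. The first formula is Franchetti's \cite{Fr,SS}. The second number is the asymmetric-orthogonality constant \cite{MZ} of the plane $\ell_p^2$.

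We have $C_2=1$ and $D_2=0$. For $p\ne2$ we have $D_p>0$, and also $C_p>1$, because H\"older's inequality for the sum $\alpha^{1/p'}\alpha^{1/p}+\beta^{1/p'}\beta^{1/p}=1$ is strict when $\alpha\ne0,\frac12,1$. For example,
$$C_4=(1+2/\sqrt3)^{1/4}\approx1.21,\qquad D_4=(4/27)^{1/4}\approx0.62 .$$
Define also $K_{p,0}=1$ and $K_{p,k}=\up(K_{p,k-1},1)$ for $k\ge1$.

\begin{corollary}\label{cor}
The following hold in every weighted $\ell_p$ norm, $1\le p\le\infty$, for $1\le k\le n$. With the constants for $p=\infty$, they hold in every norm.
\begin{enumerate}
\item If $\sss_k^\MPE$ does not exist, then $\phi_k^\RRE\ge\phi_{k-1}^\RRE/C_p$.
\item If RRE stagnates at step $k$, then $b_k\le D_pa_k$.
\item If $\theta=\phi_k^\RRE/\phi_{k-1}^\RRE<1/C_p$, then $\sss_k^\MPE$ exists and
$$\phi_k^\RRE\le\phi_k^\MPE\le\frac{\phi_k^\RRE}{1-C_p\theta}.$$
\item $\min_{0\le j\le n}\phi_j^\MPE\le K_{p,n}\,\phi_n^\RRE$. Here $K_{2,n}=\sqrt{n+1}$, $K_{1,n}=K_{\infty,n}=2^{n+1}-1$, and
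\begin{equation}\label{Kb}
C_p^n\le K_{p,n}\le\frac{C_p^{n+1}-1}{C_p-1}\qquad(p\ne2).
\end{equation}
\end{enumerate}
In $\ell_p^N$ with $N\ge(n+1)(n+2)$, the constants in parts 1, 2, and 4 are attained, and the threshold $1/C_p$ in part 3 cannot be raised. (For $p=1,\infty$, this refers to a suitable choice of minimizers.)
\end{corollary}

\begin{proof}
For a general norm, use \eqref{univ} in place of \eqref{main}. By Lemma \ref{leplane}, $\up$ is the function $\overline G$ of real $\ell_p^2$. It is therefore nondecreasing in both variables, and by \eqref{Gcrude} and homogeneity,
\begin{equation}\label{lin}
C_pa\le\up(a,b)\le C_pa+b .
\end{equation}
Parts 1 and 3 follow from $b_k\le a_k\le C_pa_{k-1}+b_k$. Next, $\lo(a,b)=a$ if and only if $b\le D_pa$. For $1<p<\infty$ this follows from \eqref{flat} and the continuity of $\delta_\alpha$, and for $p=1,\infty$ from \eqref{loupinf}. This gives part 2.

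For part 4, scale the sequence so that $\max_jb_j=1$. Then $a_k\le K_{p,k}$ by induction, using \eqref{main} and the monotonicity of $\up$. The stated values of $K_{p,n}$ follow from the recursion, and \eqref{Kb} follows from \eqref{lin}.

For sharpness, apply part 2 of Theorem \ref{thmain} with $a_0=b_0=1$ and, for $1\le k\le n$,
$$(a_k,b_k)=(C_p^k,0),\qquad(a_k,b_k)=(1,D_p),\qquad\text{or}\qquad(a_k,b_k)=(K_{p,k},1).$$
The first choice serves for parts 1 and 3, the second for part 2, and the third for part 4.
\end{proof}

For $p=2$, parts 1 and 2 together are \eqref{S1}, and part 4 is \eqref{CMb}. Part 3 is what remains of the peak-plateau phenomenon. In any norm, a step at which RRE reduces its residual by a factor well above $2$ is a step at which MPE is nearly as good. Slower progress of RRE guarantees nothing. For every $p\ne2$, and in the dimensions above, RRE can reduce its residual by the factor $C_p$ at each of $n$ consecutive steps while MPE exists at none of them.

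\section{Linear systems and concluding remarks}\label{se4}

\subsection{Krylov subspace methods in a general norm}

Let $\AAA=\II-\TT$ be nonsingular, and let $\xx_{m+1}=\TT\xx_m+\dd$. Then $\uu_i=\dd-\AAA\xx_i=\TT^i\uu_0$. So $V_{k-1}$ is the Krylov subspace $\mathcal K_k=\spn\{\uu_0,\AAA\uu_0,\ldots,\AAA^{k-1}\uu_0\}$. As $\rr$ runs over the vectors of $V_k$ with $\Lambda(\rr)=1$, the vector $\sss=S\rr$ runs over $\xx_0+\mathcal K_k$, and $\rr=\dd-\AAA\sss$ is its residual. Consequently:
\begin{itemize}
\item $\sss_k^\RRE$ minimizes $\|\dd-\AAA\sss\|$ over $\sss\in\xx_0+\mathcal K_k$;
\item the possible $\sss_k^\MPE$ are the points $\sss\in\xx_0+\mathcal K_k$ with $\dd-\AAA\sss\perp\mathcal K_k$.
\end{itemize}
These are the minimal residual and orthogonal residual methods for the given norm. In the Euclidean case they are GMRES and FOM, in agreement with \cite{Sidi88}. All results of Section \ref{se3} thus apply to these two methods, with true residual norms, as long as $\dim\mathcal K_{n+1}=n+1$. The sharpness statements apply as well, since the matrix $\TT$ of Lemma \ref{lereal} is nilpotent and $\II-\TT$ is therefore nonsingular.

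\subsection{Concluding remarks}

The vectors $\qq_k$ are the columns of the factor $Q$ in Atcheson's QR factorization for general norms \cite{At}. He proved an exponential bound on its condition number and left its sharpness open. For the curves $(a_k,b_k)=(C_p^k,0)$, $k\ge1$, with $a_0=b_0=1$, the functional $\Lambda$ is the coefficient of $\qq_0$. So some unit vector $\sum_{k=0}^nc_k\qq_k$ has $c_0=C_p^n$. For every $p\ne2$, growth that is exponential in the number of columns therefore does occur when $N\ge(n+1)(n+2)$.

We end by noting the limits of our results. For a nonlinear iteration, $\rr_k$ only approximates the residual of $\sss_k$, and our theorems, like \eqref{S2}, concern $\rr_k$. We have not determined the least dimension $N$ in which part 2 of Theorem \ref{thmain} holds. Finally, for a fixed norm other than an $\ell_p$ norm, we do not claim that every pair of curves allowed by \eqref{sand} occurs. Our construction depends on the behavior of the $\ell_p$ norms under Kronecker products.

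\end{document}
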